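\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ed}{\mathrm{err}^{\mathrm{det}}}
\newcommand{\emc}{\mathrm{err}^{\mathrm{MC}}}

\title{Sampling Complexity of Deep Approximation Spaces\\ for General Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many point samples are needed to recover a function that neural networks with $n$ weights approximate to accuracy $n^{-\alpha}$? The optimal order of uniform recovery is known for the ReLU activation, and up to a constant factor for ReQU. We determine it for a class of activations containing tanh, the logistic function, GELU, SiLU, softplus and ELU, whenever the depth $L$ is large enough in terms of $\alpha$. It is given by one formula, in which the activation enters only through the order of its first discontinuous derivative. For all $\alpha$ and all $L\ge4$ the formula is correct within a factor of four. Thus the theory-to-practice gap occurs for every such activation, even with exact samples, but the order stays bounded as $\alpha\to\infty$ if and only if the activation is not infinitely differentiable. For smooth activations our depth condition is $L\ge4\alpha+1$, and we prove that it is sharp.
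\end{abstract}

\section{Introduction}

Neural networks approximate many classes of functions with remarkably few parameters. In applications the approximation has to be computed from samples, and the rates observed then often fall short of those predicted by approximation theory \cite{AD}. This discrepancy is called the \emph{theory-to-practice gap}.

Grohs and Voigtlaender \cite{GV} proved that the gap is unavoidable for ReLU networks, and found the exact order of uniform recovery on the associated approximation spaces. Further results for ReLU are in \cite{BGV,GLT}. Abdeljawad and Grohs \cite{AG} began the study of other activations with the ReQU function $\max\{0,t\}^2$, for which they obtained upper and lower bounds on the order that differ by a constant factor. They present this as a first step towards general activation functions.

These hardness proofs hide a compactly supported network between the sample points. For analytic activations such as tanh or GELU no such network exists. In fact, a tanh network of a fixed architecture with $P$ parameters is determined by $2P+1$ generic samples \cite{GT2}. Grohs and Tr\"odler \cite{GT1} obtained hardness results for tanh networks by assuming that small sample values are rounded to zero. Here we treat exact samples and general activations, and we determine the optimal order.

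Let $U$ be the set of functions on $[0,1]^d$, bounded by one, that for every $n$ can be uniformly approximated within $n^{-\alpha}$ by networks with activation $\varrho$, at most $L$ layers, and at most $n$ nonzero weights of magnitude at most $\boldsymbol c(n)\asymp n^\theta$. Let $\ed_p$ and $\emc_p$ be the optimal orders of convergence, in terms of the number of samples, for recovering the elements of $U$ in $L^p$ by deterministic and by Monte Carlo methods. We assume that $\varrho$ is \emph{admissible}, which roughly means that it is piecewise smooth and has two different asymptotes. Precise definitions are in Section~\ref{sec:setting}. Put
\[
r:=\sup\{k\in\N:\varrho\in C^{k-1}(\R)\}\in\N\cup\{\infty\}.
\]
The following activations, with their standard parameters, are admissible.
\begin{center}
\begin{tabular}{l|l}
$r=1$ & ReLU, leaky ReLU, SELU, hard tanh, hard swish\\
$r=2$ & ELU, softsign\\
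$r=\infty$ & tanh, logistic, arctan, softplus, GELU, SiLU, Mish
\end{tabular}
\end{center}
With the convention $1/\infty=0$, define
\begin{equation}\label{eq:gamma}
\gamma_j:=\theta j+\lfloor j/2\rfloor,\qquad
\gamma:=\gamma_{L-1}+\frac{\alpha+\gamma_L-\gamma_{L-1}}{r}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\varrho$ be admissible, $d\in\N$, $\alpha>0$, $\theta\ge0$ and $L\ge4$. Then
\begin{equation}\label{eq:exact}
\ed_\infty=\emc_\infty=\frac{\alpha}{d\gamma}
\end{equation}
under each of the following conditions:
\begin{enumerate}[label=\rm(\alph*),nosep]
\item $L\ge6(\alpha+1)^2$;
\item $r=\infty$ and $L\ge4\alpha+1$;
\item $r=\infty$, $\theta=0$ and $L$ is even.
\end{enumerate}
Without any of these conditions,
\begin{equation}\label{eq:general}
\frac{\alpha}{d\gamma}\le\ed_\infty\le\emc_\infty
\le\frac1d\min\Big\{\frac{\alpha}{\gamma_{L-2}},\,2r\Big\}\le\frac{4\alpha}{d\gamma}.
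\end{equation}
In particular, the optimal order is bounded as $\alpha\to\infty$ if and only if $\varrho\notin C^\infty(\R)$.
\end{theorem}

For $r=1$ we have $\gamma=\alpha+\theta L+\lfloor L/2\rfloor$, and \eqref{eq:exact} is the formula found for ReLU in \cite{GV}. The theorem separates two effects contained in that formula. The loss of a factor of order at least $dL$ against the approximation rate occurs for every admissible activation. The absence of high-order methods, on the other hand, is caused by finite smoothness. For example, for tanh or GELU with bounded weights and even depth, the order is exactly $2\alpha/(d(L-2))$ for every $\alpha$. The accuracy that $n$ weights provide then costs about $n^{d(L-2)/2}$ samples.

The order $\alpha/(d\gamma)$ is achieved by piecewise polynomial interpolation on a grid. Under (a), (b) or (c), no nonlinear, adaptive or randomized method has a higher order. Our second theorem shows that this changes exactly at the threshold in (b).

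\begin{theorem}\label{thm:threshold}
Let $\varrho$ be admissible with $r=\infty$, let $\theta=0$, and let $L\ge5$ be odd with $L<4\alpha+1$. Then
\[
\frac{4\alpha-1}{2d(L-2)+6}\le\ed_\infty\le\emc_\infty\le\frac{4\alpha-1}{2d(L-2)}.
\]
The left side exceeds $\alpha/(d\gamma)$ as soon as $d>12\alpha/(4\alpha+1-L)$.
\end{theorem}

For smooth activations and bounded weights, the order is therefore determined for all $\alpha$ and all $L\ge4$, either exactly or within a factor $1+1/d$. We also obtain bounds in $L^p$, which include the generalization error $p=2$.

\begin{corollary}\label{cor:Lp}
In the setting of Theorem~\ref{thm:main}, let $1\le p<\infty$ and $\alpha>1/p$. Under {\rm(a)}, {\rm(b)} or {\rm(c)},
\[
\frac1p+\frac{\alpha-1/p}{d\gamma}\le\ed_p\le\emc_p\le\frac1p+\frac{\alpha}{d\gamma}.
\]
In general the same holds with $4\alpha$ in place of $\alpha$ on the right.
\end{corollary}

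We do not determine the exact order in the remaining cases where $\alpha$ is large compared with $L$. Activations of superlinear growth, such as ReQU, are not admissible.

The hardness proof uses a compactly supported function which in general is not a network, and approximates it differently for different network sizes. The function is an exact average of neurons of the last hidden layer. Small networks approximate it by sampling this average, which gives the finest possible spatial resolution but only the Monte Carlo accuracy. Larger networks can afford to give up some resolution, and in exchange reach any polynomial accuracy. The depth conditions ensure that the two ranges of sizes meet.

Several tools are borrowed. The duplication of neurons, the bound for products of weight matrices and the averaging over hidden bumps come from \cite{GV}; see \cite{BGV} for adaptive methods. Iterating a sigmoid to sharpen a bump is used in \cite{GT1}. Emulating monomials by finite differences is classical \cite{Mh}, and its combination with approximate partitions of unity follows \cite{DLM,GR}; see \cite{LWWZ} for recent results at constant depth. Our averaging formula is of ridgelet type \cite{Ca}, and we discretize it by the Maurey--Barron argument \cite{Ba}.

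\subsection{Notation}
We write $|\cdot|$ and $|\cdot|_q$ for the Euclidean and $\ell^q$ norms, and $\|\cdot\|_p$ for the norm of $L^p([0,1]^d)$. Distances between functions are uniform distances. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\varrho,d,\alpha,p$, on the growth functions $\boldsymbol\ell,\boldsymbol c$, and on auxiliary exponents such as $\eps,J,s,k$. They never depend on $m,n,M,N,\delta$ or $y$.

\subsection{Organization of the Paper}
Section~\ref{sec:setting} contains the definitions. In Section~\ref{sec:properties} we construct the bump function and its approximations. Recovery methods are analyzed in Section~\ref{sec:upper}. Section~\ref{sec:hard} gives the hardness results and completes the proofs of the statements above. Two technical lemmas are proved in the appendix.

\section{Sampling complexity on neural network approximation spaces}\label{sec:setting}

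\subsection{Neural networks and activation functions}
A network with $L'$ layers and widths $N_0,\dots,N_{L'}$ is a tuple $((A_j,b_j))_{j=1}^{L'}$ with $A_j\in\R^{N_j\times N_{j-1}}$ and $b_j\in\R^{N_j}$. The entries of $A_j$ and of $b_j$ are the \emph{weights of layer $j$}. The pre-activations are
\[
z^{(1)}(x)=A_1x+b_1,\qquad z^{(j+1)}(x)=A_{j+1}\varrho(z^{(j)}(x))+b_{j+1},
\]
where $\varrho$ acts componentwise. The \emph{realization} is $z^{(L')}$, and the layers $1,\dots,L'-1$ are \emph{hidden}. When networks are composed, the output layer of the first is merged with the first layer of the second.

\begin{definition}
A continuous function $\varrho:\R\to\R$ is \emph{admissible} if the following hold.
\begin{enumerate}[label=\rm(A\arabic*)]
\item Outside a finite set of \emph{knots}, $\varrho$ is $C^\infty$ and each derivative $\varrho^{(k)}$, $k\ge1$, is bounded.
\item There are numbers $a_k^\pm$ such that, for every $J\in\N$,
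\[
\varrho(t)=\sum_{k=-1}^{J-1}a_k^\pm t^{-k}+O(|t|^{-J})\qquad(t\to\pm\infty),
\]
and $(a_{-1}^+,a_0^+)\ne(a_{-1}^-,a_0^-)$.
\item $\varrho$ is not constant on $[-1,1]$.
\end{enumerate}
\end{definition}

An admissible $\varrho$ is Lipschitz and not affine. If it is piecewise polynomial, then its two unbounded pieces are affine and $r<\infty$.

\subsection{Neural network approximation spaces}
Let $\boldsymbol\ell,\boldsymbol c:\N\to\N$ be non-decreasing, with $4\le L:=\sup_n\boldsymbol\ell(n)<\infty$ and $\boldsymbol c(n)\asymp n^\theta$. Let $\Sigma_n$ consist of the realizations $[0,1]^d\to\R$ of networks with at most $\boldsymbol\ell(n)$ layers and at most $n$ nonzero weights, all of modulus at most $\boldsymbol c(n)$. For real $t\ge1$ put $\Sigma_t:=\Sigma_{\lfloor t\rfloor}$. These sets are nested, contain $0$, and are invariant under multiplication by numbers in $[-1,1]$. As in \cite{GV,AG}, which build on \cite{GKNV}, the unit ball of the approximation space is
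\[
U:=\big\{f\in C([0,1]^d):\ \|f\|_\infty\le1,\quad \dist(f,\Sigma_n)\le n^{-\alpha}\ \text{for all }n\in\N\big\}.
\]

\subsection{Deterministic and Monte Carlo optimal orders}
A deterministic method with $m$ samples evaluates $f\in U$ at $m$ points and returns an element $A(f)$ of $L^p$ that depends only on the observed values. Each point may depend on the earlier values. A Monte Carlo method with $m$ samples is a random family $(A_\omega)$ of deterministic methods using $\boldsymbol m(\omega)$ samples, where $\boldsymbol m$ and each map $\omega\mapsto A_\omega(f)$ are measurable and $\mathbb E\boldsymbol m\le m$. The respective errors are $\sup_{f\in U}\|f-A(f)\|_p$ and $\sup_{f\in U}\mathbb E\|f-A_\omega(f)\|_p$.

The orders $\ed_p\le\emc_p$ are the suprema of those $\beta\ge0$ for which an error $O(m^{-\beta})$ is attainable. The methods we construct are non-adaptive, so all results also hold for the non-adaptive classes used in \cite{AG}.

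\begin{definition}
A number $s\ge0$ is a \emph{bump exponent} if for each $\eta>0$ there is $C\ge1$ such that, for all $M\ge C$ and $y\in[0,1]^d$, some $f\in U$ satisfies
\[
f(x)=0\ \text{ if }|x-y|_\infty\ge C/M,\qquad
|f(x)|\ge C^{-1}M^{-s-\eta}\ \text{ if }|x-y|_\infty\le1/(CM).
\]
\end{definition}

\begin{lemma}\label{lem:hidden}
If $s$ is a bump exponent, then $\emc_p\le1/p+s/d$ for all $1\le p\le\infty$.
\end{lemma}
\begin{proof}
Taking $M$ to be a large multiple of $m^{1/d}$, we obtain $f_1,\dots,f_{4m}\in U$ with disjoint supports and $\|f_i\|_p\ge a$, where $a\gtrsim m^{-1/p-(s+\eta)/d}$. Run a deterministic method $A$ with at most $2m$ samples on the zero function. At least half of the $f_i$ vanish at all points it uses. For these $A(f_i)=A(-f_i)$, so the errors at $f_i$ and $-f_i$ add up to at least $2a$. The average error over the $8m$ functions $\pm f_i$ is thus at least $a/2$. A Monte Carlo method with $m$ samples uses at most $2m$ samples with probability at least $1/2$, so its error is at least $a/4$.
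\end{proof}

\section{Properties of the approximation spaces}\label{sec:properties}

Fix $\eps\in(0,1/4]$. For real $n\ge1$ write
\[
\cE_n(f):=\dist\big(f,\Sigma_{Cn^{1+4\eps}}\big),
\]
where $C$ is a sufficiently large constant. Let $e_j=1$ for odd $j$ and $e_j=0$ for even $j$, so that $\gamma_{j+1}-\gamma_j=\theta+e_j$.

\subsection{Building blocks}
Let $\cS$ be the linear span of the constants and the functions $t\mapsto\varrho(at+b)$. Its elements are networks with one hidden layer. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:blocks}
Let $J\in\N$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $k\ge1$ and $\varrho^{(k)}(t_0)\ne0$ at some $t_0$ that is not a knot, there is $\Pi_k\in\cS$ with $\Pi_k(t)=t^k+O(|t|^{k+J})$ on $[-1,1]$. For piecewise polynomial $\varrho$ the remainder can be taken to be zero.
\item There is $H\in\cS$ such that $R:=H-1_{(0,\infty)}$ satisfies $|R(t)|\lesssim(1+|t|)^{-J-2}$ and $\int t^kR(t)\,dt=0$ for $0\le k\le J$. For piecewise polynomial $\varrho$, the function $R$ has compact support.
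\item There is $S\in\cS$ with $|S(t)|\asymp\min\{|t|,1\}$ and $|S(t)-t|\lesssim|t|^{J+1}$ on $\R$. There is also $S_0\in\cS$ that satisfies these estimates on $[-1,1]$ and uses only terms $\varrho(at+b)$ with $|a|+|b|\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $s,N\in\N$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $r=\infty$, each $g\in C_c^\infty(\R)$ is approximated on $\R$ within $O(N^{-s})$ by a network with one hidden layer of width $O(N^2)$, first-layer weights $O(N)$ and output weights $O(1)$.
\item If $\varrho$ is not piecewise polynomial, each $g\in C_c^\infty(\R^d)$ is approximated on $\R^d$ within $O(N^{-s})$ by a network with two hidden layers whose widths and weights are $O(N^{d+2})$.
\item If $\varrho$ is piecewise polynomial, each compactly supported Lipschitz function $g$ on $\R$ is approximated within $O(1/N)$ by a network with one hidden layer of width $O(N)$, first-layer weights $O(N)$ and output weights $O(1)$. This network vanishes outside an $O(1/N)$-neighborhood of the support of $g$.
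\end{enumerate}
The constants depend on $g$ only through a ball containing its support and bounds on finitely many derivatives; in {\rm(iii)}, through such a ball and the Lipschitz constant.
\end{lemma}

It matters that in (i) and (ii) the exponents of the widths and weights do not depend on $s$. Any polynomial accuracy in $n$ is therefore available with widths and weights $O(n^\eps)$.

\subsection{Replication and magnification}

\begin{lemma}\label{lem:rep}
Consider a network with $L'\le L$ layers and widths $N_0=d,N_1,\dots,N_{L'}=1$. Let $q_j\ge1$, with $q_0=q_{L'}=1$. Suppose that, for $1\le j\le L'$, the weights of layer $j$ are $O(n^\theta q_{j-1})$ and
\begin{equation}\label{eq:cost}
(q_{j-1}N_{j-1})(q_jN_j)\lesssim n^{1+4\eps}.
\end{equation}
If $\theta=0$, suppose also that the weights of the first layer have modulus at most $1$. Then the realization $F$ satisfies $\cE_n(F)=0$.
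\end{lemma}
\begin{proof}
Replace each neuron of hidden layer $j$ by $\lceil C_1q_j\rceil$ copies, and divide its outgoing weights by this number. By (A3) there is $t_1\in[-1,1]$ with $\varrho(t_1)\ne0$. Add $\lceil C_1q_j\rceil$ neurons with constant output $\varrho(t_1)$ to layer $j$, and use them to produce the biases of layer $j+1$. For large $C_1$, all weights outside the first layer now have modulus at most $\boldsymbol c(\lceil n\rceil)$. There are $O(n^{1+4\eps})$ weights by \eqref{eq:cost}. For large $C$ and $t=\lfloor Cn^{1+4\eps}\rfloor$ we have $\boldsymbol\ell(t)=L$, and $\boldsymbol c(t)$ also bounds the first layer.
\end{proof}

The first $k$ layers can magnify a neighborhood of a point by the factor $n^{\gamma_k}$ with negligible distortion.

\begin{lemma}\label{lem:zoom}
Let $1\le k\le L-2$ and $J\in\N$. There is $C_0\ge1$ with the following property. For $n,M\ge1$ and $y\in[0,1]^d$, put $B:=\max\{Mn^{-\gamma_k},C_0n^\eps\}$. There is a network $Z:[0,1]^d\to\R^d$ with $k$ hidden layers of width $O(1)$ such that:
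\begin{enumerate}[label=\rm(\roman*)]
\item The weights of layer $j\le k$ are $O(n^{\theta+e_{j-1}})$, and those of the first layer have modulus at most $1$ if $\theta=0$. The output weights and the values of $Z$ are $O(B)$.
\item If $M|x-y|_\infty\le C_0$, then $|Z(x)-M(x-y)|\lesssim n^{-J}$. Otherwise $|Z(x)|_\infty\ge1$.
\end{enumerate}
In particular, if $g$ is Lipschitz and $g(z)=0$ for $|z|_\infty\ge1$, then
\begin{equation}\label{eq:zoom}
\|g\circ Z-g(M(\cdot-y))\|_\infty\lesssim\operatorname{Lip}(g)\,n^{-J}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda:=M/B\le n^{\gamma_k}$. Factor $\Lambda=a_1\cdots a_k$ with $0<a_j\le n^{\theta+e_{j-1}}$ for all $j$ and $a_j\ge1$ for $j\ge2$. Take $S$ from Lemma~\ref{lem:blocks} with parameter $J'=\lceil J/\eps\rceil$. For $|t|\le1$ set $V_0(t)=t$ and $V_j(t)=S(a_jV_{j-1}(t))$. If $\theta=0$, use $S_0$ in the first step, which is allowed since $a_1\le1$. Writing $\Lambda_j=a_1\cdots a_j$, induction gives
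\[
|V_j(t)|\asymp\min\{\Lambda_j|t|,1\},\qquad |V_j(t)-\Lambda_jt|\lesssim(\Lambda_j|t|)^{J'+1}\qquad(1\le j\le k),
\]
with constants that do not depend on $C_0$. Put $Z_i(x)=BV_k(x_i-y_i)$. Then (i) holds. If $M|x_i-y_i|\le C_0$, then $|Z_i(x)-M(x_i-y_i)|\lesssim B^{-J'}\le n^{-J}$. Finally $|Z_i(x)|\ge c\min\{M|x_i-y_i|,B\}$ with $c\in(0,1]$ independent of $C_0$, so we may take $C_0=1/c$.
\end{proof}

Whenever we apply Lemma~\ref{lem:rep} to a composition $G\circ Z$, we take $q_j=n^{e_j}$ for $j<k$. This gives the required weight bounds for layers $1,\dots,k$, and \eqref{eq:cost} for $j<k$. Only $q_k,q_{k+1},\dots$ remain to be chosen.

\subsection{A bump function that is an average of neurons}
If $r<\infty$, let $t_*$ be a knot at which $\varrho^{(r)}$ jumps. For $0<\delta\le1$ put
\[
D_\delta(t):=\delta^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri\varrho\big(t_*+\delta(t+i)\big)
=\int_{[0,1]^r}\varrho^{(r)}\big(t_*+\delta(t+u_1+\dots+u_r)\big)\,du.
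\]
The integral shows that $D_\delta$ is bounded and Lipschitz, uniformly in $\delta$. As $\delta\to0$, it converges pointwise to a bounded function $D_0$ with limits $\varrho^{(r)}(t_*\pm)$ at $\pm\infty$. If $r=\infty$, we only use $\delta=1$, read $\delta^{-r}$ as $1$, and let $D_1=D_0$ be one fixed function $H$ from Lemma~\ref{lem:blocks}.

In both cases $D_0$ is bounded and not constant, so its Fourier transform is not supported in $\{0\}$. Hence there are $a>0$ and a real Schwartz function $\vartheta$ with $\hat\vartheta=0$ on $[-a,a]$ and $\int D_0(-b)\vartheta(b)\,db=2$. Let $\mu$ be a real radial Schwartz function on $\R^d$ with $\int\mu=1$ and $\hat\mu(\zeta)=0$ for $|\zeta|\ge a/2$. Define
\begin{equation}\label{eq:Psi}
\Psi_\delta(z):=\int_{\R^d}\int_\R D_\delta(\xi\cdot z-b)\,\vartheta(b)\mu(\xi)\,db\,d\xi.
\end{equation}

\begin{lemma}\label{lem:bump}
The function $\Psi_\delta$ is radial and vanishes for $|z|\ge1/2$. Each of its derivatives is bounded uniformly in $\delta$. Moreover $\Psi_\delta\ge1$ on a fixed ball around $0$, provided that $r=\infty$ or $\delta$ is small enough.
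\end{lemma}
\begin{proof}
The image of the signed measure $\vartheta(b)\mu(\xi)\,db\,d\xi$ under $(\xi,b)\mapsto\xi\cdot z-b$ has Fourier transform $\tau\mapsto\hat\mu(\tau z)\hat\vartheta(-\tau)$. For $|z|\ge1/2$ this is identically zero, so $\Psi_\delta(z)=0$. Next, $\Psi_\delta(z)=\int(D_\delta*\vartheta)(\xi\cdot z)\mu(\xi)\,d\xi$, and each derivative of $D_\delta*\vartheta$ is uniformly bounded. This gives radial symmetry and the derivative bounds. Finally, $\Psi_\delta(0)$ equals $2$ if $r=\infty$, and otherwise tends to $2$ by dominated convergence.
\end{proof}

\subsection{Approximation of the bump function}
From now on $M$ is sufficiently large, $y\in[0,1]^d$, and
\[
n_0:=M^{1/\gamma},\qquad\delta:=n_0^{\gamma_{L-1}-\gamma},\qquad\Psi_{M,y}(x):=\Psi_\delta(M(x-y)).
\]
Note that $\delta=1$ if $r=\infty$, and that otherwise $\delta\to0$ as $M\to\infty$. By \eqref{eq:gamma},
\begin{equation}\label{eq:scales}
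\delta M=n_0^{\gamma_{L-1}},\qquad n_0^{-\alpha}\delta^{-r}\le n_0^{\theta+e_{L-1}}.
\end{equation}
For $n\ge n_0$ put
\[
N(n):=\begin{cases}n&\text{if $L$ is even},\\ \min\{n,(n/n_0)^{\gamma_{L-1}}\}&\text{if $L$ is odd}.\end{cases}
\]

\begin{proposition}\label{prop:ridge}
If $0<h\le n_0^{-\alpha}$ and $n\ge n_0$, then $\cE_n(h\Psi_{M,y})\lesssim h\,n^\eps N(n)^{-1/2}$.
\end{proposition}
\begin{proof}
Write $N=N(n)\in[1,n]$. Take $Z$ from Lemma~\ref{lem:zoom} with $k=L-2$ and $J=1$. Its values lie in a cube $Q$ of side $O(n^{\gamma+1})$.

Restricting \eqref{eq:Psi} to $|\xi|,|b|\le n^\eps$ changes the integral by $O(1/n)$. Draw $\lceil N\rceil$ independent pairs $(\xi_i,b_i)$ from this set, with density proportional to $|\vartheta(b)\mu(\xi)|$. They give an unbiased estimator of the restricted integral of the form
\[
G(z)=\sum_ic_iD_\delta(\xi_i\cdot z-b_i),\qquad|c_i|\lesssim1/N.
\]
Apply Hoeffding's inequality at the polynomially many points of a grid of mesh $n^{-2}$ in $Q$. Both $G$ and its mean are $O(n^\eps)$-Lipschitz, so some outcome satisfies
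\[
\sup_Q|G-\Psi_\delta|\lesssim\sqrt{\log(2n)/N}.
\]
By \eqref{eq:zoom}, it remains to show that $\cE_n(hG\circ Z)=0$.

This network has $L$ layers, and its last hidden layer has width $O(N)$. By \eqref{eq:scales}, the weights of layer $L-1$ are bounded by a multiple of
\[
n^\eps(1+\delta B)\lesssim n^{2\eps}\max\big\{1,\ n^{\theta+e_{L-2}}(n_0/n)^{\gamma_{L-1}}\big\}.
\]
The output weights are $O(1+h\delta^{-r}/N)=O(n^\theta)$, for either parity of $L$. Take $q_{L-1}=1$ and $q_{L-2}=n^{1+2\eps}/N$. Then the weight bounds of Lemma~\ref{lem:rep} hold, and $q_{L-2}N=n^{1+2\eps}$. Also $q_{L-3}q_{L-2}\le n^{1+2\eps}$, because $q_{L-3}=N=n$ for even $L$ and $q_{L-3}=1$ for odd $L$. So Lemma~\ref{lem:rep} applies.
\end{proof}

For larger networks much higher accuracy is possible. Put
\[
\gamma_*:=\tfrac12(\gamma_{L-1}+\gamma_{L-2})\ \text{ if }r=\infty,\qquad\gamma_*:=\gamma_{L-2}\ \text{ if }r<\infty,
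\]
so that $1\le\gamma_{L-2}\le\gamma_*\le\gamma$.

\begin{proposition}\label{prop:clean}
If $\varrho$ is not piecewise polynomial and $n^{\gamma_*}\ge M$, then $\cE_n(\Psi_{M,y})\lesssim n^{-2\alpha}$.
\end{proposition}
\begin{proof}
Write $M=\lambda M'$ with $1\le M'\le n^{\gamma_{L-2}}$ and $1\le\lambda^2\le n^{\theta+e_{L-2}}$, taking $\lambda=1$ if $r<\infty$. We claim that $z\mapsto\Psi_\delta(\lambda z)$ is approximated on $\R^d$ within $O(n^{-2\alpha})$ by a network $G$ with two hidden layers of width $O(n^\eps)$, whose three layers have weights $O(n^\eps)$, $O(\lambda^2n^\eps)$ and $O(n^\eps)$.

For $r<\infty$ this follows from Lemma~\ref{lem:approx}(ii), with $N\asymp n^{\eps/(d+2)}$ and $s$ large. Let $r=\infty$. A smooth even function of $t$ is a smooth function of $t^2$ \cite{Wh}. Hence $\Psi_1(z)=\psi(|z|^2)$ for some $\psi\in C_c^\infty(\R)$ that vanishes on $[1/4,\infty)$. Choose a smooth $\chi$ with $\chi(t)=t^2$ for $|t|\le1/2$, $\chi\ge1/4$ elsewhere, and $\chi(t)=1$ for $|t|\ge1$. Then
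\[
\Psi_1(\lambda z)=\psi\Big(\lambda^2\sum_{i=1}^d\chi(z_i)\Big)\qquad(z\in\R^d).
\]
Approximate $\psi$ and $\chi-1$ by Lemma~\ref{lem:approx}(i), with $N\asymp n^{\eps/2}$. The total error is $O(\lambda^2N^{-s})$, which proves the claim for large $s$.

Take $Z$ from Lemma~\ref{lem:zoom} with $k=L-3$, with $M'$ in place of $M$, and with $J$ large. By \eqref{eq:zoom}, $\|G\circ Z-\Psi_{M,y}\|_\infty\lesssim n^{-2\alpha}$. Since $B\lesssim n^{\theta+e_{L-3}+\eps}$ and $e_j+e_{j+1}=1$, Lemma~\ref{lem:rep} applies to $G\circ Z$ with
\begin{equation}\label{eq:qs}
q_{L-3}=n^{e_{L-3}+2\eps},\qquad q_{L-2}=n^{e_{L-2}+\eps},\qquad q_{L-1}=n^\eps.
\end{equation}
This proves the proposition.
\end{proof}

For piecewise polynomial activations we instead replace $\Psi_{M,y}$ by a nearby network with compact support.

\begin{proposition}\label{prop:poly}
Let $\varrho$ be piecewise polynomial. There is a function $F_1$, and for $L\ge6$ also a function $F_2$, vanishing for $|x-y|_\infty\ge C/M$ and satisfying
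\begin{align*}
\|F_1-\Psi_{M,y}\|_\infty&\le\tfrac12,&\cE_n(F_1)&=0\quad\text{if }n^{\gamma_{L-2}}\ge M,\\
\|F_2-\Psi_{M,y}\|_\infty&\lesssim M^{-1/(3\gamma_{L-4})},&\cE_n(F_2)&=0\quad\text{if }n^{\gamma_{L-4}}\ge M.
\end{align*}
\end{proposition}
\begin{proof}
Write $\Psi_\delta(z)=\psi(|z|^2)$ with $\psi$ even. Then $\psi$ is supported in $[-1/4,1/4]$. It is uniformly Lipschitz, since $\nabla\Psi_\delta(0)=0$ and the second derivatives of $\Psi_\delta$ are bounded. With $\chi(t)=\min\{t^2,1\}$ we have $\Psi_\delta(z)=\psi(\sum_i\chi(z_i))$. Apply Lemma~\ref{lem:approx}(iii) to $\psi$ and $\chi-1$. This gives a network $G_N$ with two hidden layers, whose hidden widths and weights are $O(N)$ and whose output weights are $O(1)$. It satisfies $|G_N-\Psi_\delta|\lesssim1/N$ on $\R^d$. For large $N$ it vanishes when $|z|_\infty\ge1$, since the inner sum is then at least $1-O(1/N)$.

For $F_1$, let $N$ be a large constant, $n=M^{1/\gamma_{L-2}}$ and $k=L-3$. Put $F_1=G_N\circ Z$, with $Z$ from Lemma~\ref{lem:zoom}, and use \eqref{eq:qs} in Lemma~\ref{lem:rep}.

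For $F_2$, let $n=M^{1/\gamma_{L-4}}$, $N=\lceil n^{1/3}\rceil$ and $k=L-4$, so that $B=C_0n^\eps$. Put $F_2=G_N\circ Z$. Between $Z$ and $G_N$ insert one hidden layer that computes the identity as $z_i=CB\,\Pi_1(z_i/(CB))$. The weights of layers $L-3,\dots,L$ are then $O(1)$, $O(Nn^\eps)$, $O(N)$ and $O(1)$. Lemma~\ref{lem:rep} applies with $(q_{L-4},\dots,q_{L-1})=(1,Nn^\eps,N,1)$, since all products in \eqref{eq:cost} are $O(n^{1+\eps})$.

In both cases the support property and the error bound follow from Lemma~\ref{lem:zoom} with $J=1$, and larger values of $n$ are covered by monotonicity.
\end{proof}

\section{Error bounds for uniform approximation}\label{sec:upper}

For a network defining an element of $\Sigma_n$, put $P^{(j)}:=|A_j|\cdots|A_1|(1,\dots,1)^T$, with absolute values taken entrywise. Each $|A_j|$ has norm at most $\boldsymbol c(n)$ from $\ell^1$ to $\ell^\infty$, and at most $n\boldsymbol c(n)$ from $\ell^\infty$ to $\ell^1$. Alternating these bounds, as in \cite[Lemma 4.1]{GV}, gives
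\begin{equation}\label{eq:path}
|P^{(j)}|_\infty\lesssim n^{\gamma_j}\ \text{ for all }j,\qquad|P^{(j)}|_1\lesssim n^{\gamma_j}\ \text{ for even }j.
\end{equation}

\begin{lemma}\label{lem:der}
Let $k\le r$ be a positive integer. If $r<\infty$, replace $\varrho$ by any mollification. Then, with constants independent of the mollification,
\[
|\partial^\nu z_i^{(j)}|\lesssim P_i^{(j)}\,n^{(|\nu|-1)\gamma_{j-1}}\qquad\text{for multi-indices $\nu$ of order }1\le|\nu|\le k.
\]
\end{lemma}
\begin{proof}
The derivatives of the activation of orders $1,\dots,k$ are uniformly bounded. The claim is clear for $j=1$. If it holds for $j$, the chain rule and \eqref{eq:path} give
\[
|\partial^\nu\varrho(z_i^{(j)})|\lesssim\sum_{q=1}^{|\nu|}(P_i^{(j)})^q\,n^{(|\nu|-q)\gamma_{j-1}}\lesssim P_i^{(j)}n^{(|\nu|-1)\gamma_j}.
\]
Multiplying by $|A_{j+1}|$ proves it for $j+1$.
\end{proof}

\begin{theorem}\label{thm:grid}
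We have $\ed_\infty\ge\alpha/(d\gamma)$.
\end{theorem}
\begin{proof}
Fix a positive integer $k\le r$. Divide $[0,1]^d$ into $N^d$ equal cubes. Let $I_N$ be the interpolation at the grid of mesh $1/(kN)$ by polynomials of coordinate degree $k$ on each cube. These operators use $O(N^d)$ samples and are uniformly bounded on $C([0,1]^d)$. By Taylor's theorem, $\|F-I_NF\|_\infty\lesssim N^{-k}\max_{|\nu|=k}\|\partial^\nu F\|_\infty$ for smooth $F$. Apply Lemma~\ref{lem:der} and pass to the uniform limit in the mollification. For $f\in U$ and every $n\in\N$ we get
\[
\|f-I_Nf\|_\infty\lesssim n^{-\alpha}+N^{-k}n^{\gamma_L+(k-1)\gamma_{L-1}}.
\]
Let $\gamma'=\gamma_{L-1}+(\alpha+\gamma_L-\gamma_{L-1})/k$ and $n=\lceil N^{1/\gamma'}\rceil$. The right side is then $O(N^{-\alpha/\gamma'})$. Take $k=r$, or let $k\to\infty$ if $r=\infty$.
\end{proof}

Our other methods return any element of $U$ that fits the data. Their analysis starts from a standard union bound, as in \cite{BEHW}.

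\begin{lemma}\label{lem:net}
Let $\sigma$ be a Borel probability measure on $[0,1]^d$ and $m\ge2$. There are $m$ points such that any $f,g\in U$ that agree at these points satisfy
\[
\sigma\{|f-g|>12n^{-\alpha}\}\lesssim\frac{n\log m}{m}\qquad\text{for all }n\in\N.
\]
\end{lemma}
\begin{proof}
We may assume $n\le m$. After deleting neurons without outgoing weights, the networks defining $\Sigma_n$ have hidden widths at most $n$. So there are $(2n)^{O(n)}$ patterns of nonzero weights. For each pattern the realization depends on the weights with Lipschitz constant $(2n)^{O(1)}$, because $\varrho$ is Lipschitz and $L$ is fixed. Hence $\Sigma_n$ has an $n^{-\alpha}$-net with $(2n)^{O(n)}$ elements.

Draw $m$ independent points from $\sigma$. A set of measure greater than $Cn\log m/m$ is missed with probability at most $m^{-Cn}$. For large $C$, a union bound gives a sample that meets every such set of the form $\{|F-G|>6n^{-\alpha}\}$, where $n\le m$ and $F,G$ belong to the $n$th net. Given $f$ and $g$, choose $F$ and $G$ in this net within $3n^{-\alpha}$ of them. The sample misses the corresponding set, which therefore has measure at most $Cn\log m/m$. Outside it, $|f-g|\le12n^{-\alpha}$.
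\end{proof}

\begin{theorem}\label{thm:nonlinear}
If $r=\infty$, $\theta=0$, $L$ is odd and $\alpha>1/4$, then $\ed_\infty\ge\dfrac{4\alpha-1}{2d(L-2)+6}$.
\end{theorem}
\begin{proof}
Here $\gamma=(L-1)/2$, $\gamma_{L-2}=\gamma-1$ and $\gamma_*=\gamma-1/2$. Put $w=n^{-\gamma_*}$. To avoid the boundary, use the periodic map $T:\R^d\to[0,1]^d$ given by $T(u)_i=(1-\cos u_i)/2$. We first prove an inequality of Nikol'skii type: for $W\in\Sigma_n-\Sigma_n$ and $u\in\R^d$,
\begin{equation}\label{eq:nik}
|W(T(u))|^2\lesssim n^{1/2+d\eps}\int_{|v|\le1}|W(T(u+wv))|^2\,dv+n^{-2\alpha}.
\end{equation}

Write $W=W_0+\sum_ia_i\varrho(z_i)$, where $W_0$ is affine, all coefficients are $O(1)$, and the $z_i$ are at most $2n$ pre-activations of last hidden layers. Let $P_i$ be the corresponding entries of the vectors $P^{(j)}$. Then $\sum_iP_i\lesssim n^\gamma$. Indeed, for a network with $L$ layers this is \eqref{eq:path}, as $L-1$ is even, and for a network with fewer layers each $P_i$ is $O(n^{\gamma-1})$.

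By Lemma~\ref{lem:der}, the function $\zeta_i(v):=z_i(T(u+wv))$ satisfies
\[
|\nabla\zeta_i|\lesssim wP_i,\qquad|\partial^\nu\zeta_i|\lesssim w^{|\nu|}n^{\gamma+(|\nu|-1)(\gamma-1)}=n^{1-|\nu|/2}\le1\quad(|\nu|\ge2).
\]
Fix a smooth radial $\chi$ supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Put $g_i=\chi\cdot\varrho(\zeta_i)$ and $R_i=1+|\nabla\zeta_i(0)|$. Choose orthonormal coordinates whose first axis is parallel to $\nabla\zeta_i(0)$. On the unit ball $\partial_1\zeta_i=O(R_i)$, and all other partial derivatives of positive order are $O(1)$. Since $\varrho(\zeta_i)=O(n^L)$, we get $|\partial^\nu g_i|\lesssim n^LR_i^{\nu_1}$. Thus, for every $J$,
\[
|\hat g_i(\xi_1,\xi')|\lesssim n^L\big(1+|\xi_1|/R_i+|\xi'|\big)^{-J}.
\]
The integral of $|\hat g_i|$ outside the tube $\{|\xi_1|\le n^\eps R_i,\ |\xi'|\le n^\eps\}$ therefore decays faster than any power of $n$. The same holds for the term coming from $W_0$, outside the ball $\{|\xi|\le3n^\eps\}$. This ball contains all tubes with $R_i\le2$. Hence the union $E$ of the ball and the tubes has measure
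\[
|E|\lesssim n^{d\eps}\Big(1+w\sum_iP_i\Big)\lesssim n^{1/2+d\eps}.
\]
Apply Fourier inversion to $\chi(v)W(T(u+wv))$ at $v=0$. The Cauchy--Schwarz inequality on $E$ and Plancherel's theorem give \eqref{eq:nik}.

Let $\sigma$ be the image under $T$ of the uniform distribution on $[0,2\pi]^d$, and sample at the points of Lemma~\ref{lem:net}. Suppose that $f,g\in U$ agree there. Choose $W\in\Sigma_n-\Sigma_n$ within $4n^{-\alpha}$ of $f-g$. Then $|W|\le16n^{-\alpha}$ outside a set of $\sigma$-measure $O(n\log m/m)$. By \eqref{eq:nik},
\[
\|W\|_\infty^2\lesssim n^{1/2+d\eps}\Big(n^{-2\alpha}+n^{d\gamma_*}\,\frac{n\log m}{m}\,\|W\|_\infty^2\Big).
\]
Choose $n$ with $n^{d\gamma_*+3/2+(d+1)\eps}\asymp m$. For large $m$ the last term is absorbed into the left side, and $\|f-g\|_\infty\lesssim n^{1/4-\alpha+d\eps/2}$. Letting $\eps\to0$ gives the order $(\alpha-1/4)/(d\gamma_*+3/2)$, as claimed.
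\end{proof}

\section{Hardness of uniform approximation}\label{sec:hard}

\begin{lemma}\label{lem:member}
Let $n_1\ge1$, and let $f$ be continuous with $\|f\|_\infty\lesssim1$. Suppose that $\cE_n(f)\lesssim n^{\eps-\alpha}$ for $1\le n\le n_1$, and that $\cE_n(f)\lesssim n^{-2\alpha}$ for $n\ge n_1$. Then $\kappa n_1^{-(4\alpha+1)\eps}f\in U$ for a constant $\kappa>0$ independent of $n_1$.
\end{lemma}
\begin{proof}
Write an integer $t\ge C$ as $t=Cn^{1+4\eps}$. Then $t^\alpha\dist(f,\Sigma_t)$ is $O(n_1^{(4\alpha+1)\eps})$ if $n\le n_1$, and $O(1)$ otherwise, because $4\eps\le1$. For $t<C$ use $0\in\Sigma_t$. The claim follows since $\Sigma_t$ is invariant under multiplication by numbers in $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:hard}
The following numbers are bump exponents:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $\alpha/\gamma_{L-2}$;
\item $\alpha/\gamma$, under condition {\rm(a)}, {\rm(b)} or {\rm(c)} of Theorem~\ref{thm:main};
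\item $(4\alpha-1)/(2(L-2))$, under the assumptions of Theorem~\ref{thm:threshold};
\item $2r$, if $r<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We always apply Lemma~\ref{lem:member} with $n_1\le M$. Since $\eps$ is arbitrary, the factor lost there does not affect bump exponents. We also note that (a) implies
\begin{equation}\label{eq:deep}
\gamma\ge\gamma_{L-1}\ge\theta(L-1)+\frac{L-2}2\ge3\alpha(\alpha+4\theta+2)\ge\max\{2\alpha,\ 3\alpha(\gamma-\gamma_{L-4})\},
\end{equation}
because $\gamma\le\alpha+\gamma_L$ and $\gamma_L-\gamma_{L-4}=4\theta+2$.

\medskip\noindent\textbf{Step 1: (i)--(iii) when $\varrho$ is not piecewise polynomial.}
Let $n_1=M^{1/\gamma_*}\ge n_0$, and suppose that $h>0$ satisfies
\begin{equation}\label{eq:h}
h\le n_0^{-\alpha},\qquad h\le n^{-\alpha}N(n)^{1/2}\quad\text{for }n_0\le n\le n_1.
\end{equation}
Then Lemma~\ref{lem:member} applies to $h\Psi_{M,y}$. We use the zero network for $n\le n_0$, Proposition~\ref{prop:ridge} for $n_0\le n\le n_1$, and Proposition~\ref{prop:clean} for $n\ge n_1$. By Lemma~\ref{lem:bump}, $s$ is thus a bump exponent whenever $h=M^{-s}$ satisfies \eqref{eq:h}.

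Any $h\le n_1^{-\alpha}$ satisfies \eqref{eq:h}. As $\gamma_*\ge\gamma_{L-2}$, this proves (i).

For (ii) take $h=n_0^{-\alpha}$. We need $N(n)\ge(n/n_0)^{2\alpha}$ on $[n_0,n_1]$. On this interval $n/n_0\le n^{1-\gamma_*/\gamma}$. It is therefore enough that
\begin{equation}\label{eq:meet}
2\alpha(\gamma-\gamma_*)\le\gamma,\qquad\text{and, if $L$ is odd,}\quad2\alpha\le\gamma_{L-1}.
\end{equation}
Under (a) this follows from \eqref{eq:deep}. Under (c) we have $\gamma_*=\gamma$. Under (b) with $L$ even, $2\alpha(\gamma-\gamma_*)=\alpha\theta\le\gamma$. Under (b) with $L$ odd, $2\alpha(\gamma-\gamma_*)=\alpha(\theta+1)$, while $\gamma=\gamma_{L-1}=(L-1)(\theta+1/2)\ge2\alpha(2\theta+1)$.

For (iii) we have $\gamma=(L-1)/2<2\alpha$ and $\gamma_*=\gamma-1/2$. On $[n_0,n_1]$ we have $n^\gamma/M\le n^{1/2}$, and so $N(n)=n^\gamma/M$. Thus $n^{-\alpha}N(n)^{1/2}$ decreases from $n_0^{-\alpha}$ to $n_1^{1/4-\alpha}$. We may take $h=n_1^{1/4-\alpha}=M^{-(4\alpha-1)/(2(L-2))}$.

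\medskip\noindent\textbf{Step 2: (i) and (ii) when $\varrho$ is piecewise polynomial.}
Here $r<\infty$, so (b), (c) and (iii) do not occur. The functions of Proposition~\ref{prop:poly} are at least $1/2$ within a distance of order $1/M$ from $y$. For (i), apply Lemma~\ref{lem:member} to $n_1^{-\alpha}F_1$ with $n_1=M^{1/\gamma_{L-2}}$, using the zero network for $n\le n_1$.

For (ii), condition (a) gives $L\ge7$. Put $n_1=M^{1/\gamma_{L-4}}$ and $h=n_0^{-\alpha}$. By \eqref{eq:deep}, $(n/n_0)^{3\alpha}\le n$ on $[n_0,n_1]$ and $2\alpha\le\gamma_{L-1}$. Hence \eqref{eq:h} holds, and
\[
\|hF_2-h\Psi_{M,y}\|_\infty\lesssim n_0^{-\alpha}n_1^{-1/3}\le n_1^{-\alpha}.
\]
The zero network and Proposition~\ref{prop:ridge} now give $\cE_n(hF_2)\lesssim n^{\eps-\alpha}$ for $n\le n_1$. For $n\ge n_1$ we have $\cE_n(hF_2)=0$. So Lemma~\ref{lem:member} applies to $hF_2$.

\medskip\noindent\textbf{Step 3: (iv).}
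Choose $a>0$ so that $t_*$ is the only knot in $[t_*-a,t_*+a]$. Extend $\varrho(t_*+\cdot)$ from $[-a,0]$ to a smooth function $\varrho_-$ on $\R$. We take $\varrho_-$ to be a polynomial if $\varrho$ is piecewise polynomial, and compactly supported otherwise. Then $K:=\varrho(t_*+\cdot)-\varrho_-$ vanishes on $[-a,0]$, and $|K(t)|\asymp t^r$ for small $t>0$. Put
\[
Q(z):=\frac a{4d}\big(M^{-2}-|z|^2\big),\qquad f(x):=K(Q(x-y)).
\]
On $[0,1]^d$, the function $f$ vanishes for $|x-y|\ge1/M$, and $|f|\gtrsim M^{-2r}$ for $|x-y|\le1/(2M)$.

Suppose that $\varrho$ is not piecewise affine. We claim that $K\circ Q$ is approximated on $[-2,2]^d$ within $O(n^{-2\alpha})$, uniformly in $M$, by a network with two hidden layers whose widths and weights are $O(n^\eps)$. If $\varrho$ is piecewise polynomial, Lemma~\ref{lem:blocks}(i) represents $Q$ and $\varrho_-$ exactly on bounded sets. Otherwise, approximate $\varrho_-\circ Q$ by Lemma~\ref{lem:approx}(ii), and in $\varrho(t_*+Q(z))$ replace $z_i^2$ by $N^2\Pi_2(z_i/N)$, with $N=2n^{\eps/2}$ and $J$ large. This proves the claim.

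Precede this network by the map $Z$ of Lemma~\ref{lem:zoom} with $k=1$, magnification parameter $1$ and $J\ge2\alpha$. For large $n$ its values lie in $[-2,2]^d$. Lemma~\ref{lem:rep}, with $q_1=n^{2\eps}$ and $q_2=q_3=n^\eps$, gives $\cE_n(f)\lesssim n^{-2\alpha}$; for bounded $n$ this estimate is trivial. Lemma~\ref{lem:member} with $n_1=1$ yields $\kappa f\in U$.

If $\varrho$ is piecewise affine, then $K$ is a nonzero multiple of $\max\{0,t\}$ near $0$. Hence $\max\{0,M^{-1}-|z|_1\}$ is represented on $[-2,2]^d$ with two hidden layers and bounded widths and weights. The same argument gives the bump exponent $1$, and so also $2r=2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:threshold}]
The lower bounds on the orders are Theorems~\ref{thm:grid} and~\ref{thm:nonlinear}. The upper bounds follow from Theorem~\ref{thm:hard} and Lemma~\ref{lem:hidden}. For the last inequality in \eqref{eq:general}, note that $\gamma_L\le2\gamma_{L-2}$ for $L\ge4$, so that
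\[
\gamma\le\gamma_L+\alpha/r\le4\max\{\gamma_{L-2},\,\alpha/(2r)\}.
\]
If $r<\infty$, the order is at most $2r/d$ for all $\alpha$. If $r=\infty$, it is at least $\alpha/(d\gamma_{L-1})$, which is unbounded in $\alpha$. The last claim of Theorem~\ref{thm:threshold} follows by comparing its lower bound with $\alpha/(d\gamma)=2\alpha/(d(L-1))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Lp}]
The upper bounds again follow from Theorem~\ref{thm:hard} and Lemma~\ref{lem:hidden}. Fix $0<\beta<\alpha/(d\gamma)$. Sample at a grid from Theorem~\ref{thm:grid} with about $m$ points, and at the $m$ points of Lemma~\ref{lem:net} for Lebesgue measure. If $f,g\in U$ agree at all these points, then $\|f-g\|_\infty\le h:=Cm^{-\beta}$. For $0<t\le2$, the set $\{|f-g|>t\}$ has measure $O(t^{-1/\alpha}\log m/m)$. Since $p>1/\alpha$,
\[
\|f-g\|_p^p\lesssim\frac{\log m}m\int_0^ht^{p-1-1/\alpha}\,dt\lesssim\frac{\log m}m\,h^{p-1/\alpha}.
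\]
Return any element of $U$ that fits the data, and let $\beta\to\alpha/(d\gamma)$.
\end{proof}

\appendix
\section{Appendix: Proofs of Lemmas~\ref{lem:blocks} and~\ref{lem:approx}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(i) Put $\Pi_k(t)=\sum_{i=0}^{k+J-1}c_i\varrho(t_0+i\lambda t)$, with $\lambda>0$ so small that no knot is reached for $|t|\le1$. Choose the $c_i$ to solve the Vandermonde system
\[
\sum_ic_i(i\lambda)^j=\frac{k!}{\varrho^{(k)}(t_0)}\,1_{j=k}\qquad(0\le j<k+J).
\]
Taylor's theorem gives the claim. For piecewise polynomial $\varrho$, first increase $J$ beyond the degrees of the pieces.

(ii) If $a_{-1}^+\ne a_{-1}^-$, start from $\varrho(t+1)-\varrho(t)$. Otherwise start from $2\varrho(t)-\varrho(2t)$. After an affine normalization this is a function $H_0\in\cS$ with limits $0$ at $-\infty$ and $1$ at $+\infty$, and with asymptotic expansions in powers of $1/t$ at both ends. Define
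\[
(Eg)(t)=\sum_{i=1}^{J+2}c_ig(it),\qquad\text{where}\quad\sum_ic_i=1,\quad\sum_ic_ii^{-j}=0\quad(1\le j\le J+1).
\]
The operator $E$ fixes $1_{(0,\infty)}$ and removes the terms $t^{-1},\dots,t^{-J-1}$. So $EH_0-1_{(0,\infty)}$ has the required decay. Applying $E$ once more multiplies its $k$th moment by $\sum_ic_ii^{-k-1}=0$, for $0\le k\le J$. Take $H=E^2H_0$. For piecewise polynomial $\varrho$, the function $H_0$ is constant near $\pm\infty$, and so is $H$.

(iii) By (A3) we can apply (i) with $k=1$ and $t_0\in(-1,1)$. Then $S_0(t)=\Pi_1(ht)/h$ has the stated properties for a small constant $h>0$.

To construct $S$, choose $t_0$ so that $t_0+\mathbb Q$ contains no knot of $H$. The function $g(t)=H(t_0+t)-H(t_0-t)$ is odd, bounded, Lipschitz and smooth near every rational point. Also $g(t)\to1$ as $t\to\infty$, and $\int_0^\infty|g-1|<\infty$. For a large integer $w$, the function $G(t)=\int_{-w}^wg(t+u)\,du$ therefore satisfies
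\[
G'(t)=g(t+w)-g(t-w)\ge1\quad(|t|\le w/2),\qquad G(t)=\int_{|t-w|}^{t+w}g\ge1\quad(t\ge w/2).
\]
The Riemann sums $G_q(t)=q^{-1}\sum_{|j|\le wq}g(t+j/q)$ belong to $\cS$, and are odd, bounded and smooth near $0$. Since $g'$ is bounded and piecewise Lipschitz with finitely many pieces, $G_q\to G$ and $G_q'\to G'$ in $L^\infty(\R)$. For a large $q$, the function $T=G_q/G_q'(0)$ thus satisfies $T'(0)=1$ and $|T(t)|\asymp\min\{|t|,1\}$.

Finally, for $v\ge1$ put $S(t)=T(t)+\sum_{i=1}^Jc_iT(ivt)$, where
\[
\sum_ic_i\,iv=0,\qquad\sum_ic_i(iv)^j=-1\quad(2\le j\le J).
\]
Then $S(t)=t+O(|t|^{J+1})$ near $0$, and hence on $\R$ because $S$ is bounded. The system gives $c_i=O(v^{-2})$, so $|S(t)-T(t)|\lesssim v^{-1}\min\{|t|,1\}$. A large constant $v$ completes the construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We use Lemma~\ref{lem:blocks} with $J$ large in terms of $s$ and $d$.

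(i) By Taylor's theorem and the vanishing moments of $R$,
\[
\int g'(u)H(N(t-u))\,du=g(t)+\frac1N\int g'(t-v/N)R(v)\,dv=g(t)+O(N^{-J}).
\]
The integrand on the left is smooth and compactly supported in $u$, and its $J$th derivative is $O(N^J)$ uniformly in $t$. By Poisson summation, its Riemann sum with step $N^{-2}$ has error $O(N^JN^{-2J})$. This sum is the required network.

For the other parts let $\phi(t)=H(t+1)-H(t)$. Then $\sum_{k\in\mathbb Z}\phi(t-k)=1$ and $|\phi(t)|\lesssim(1+|t|)^{-J}$. The constant term in the representation of $H$ cancels in $\phi$.

(iii) Here $\phi$ has compact support, and $\sum_kg(k/N)\phi(Nt-k)$ has all the stated properties.

(ii) After a fixed dilation, $g$ is supported in $\{|z|\le1/2\}$. For $k\in\mathbb Z^d$ let $\phi_k(z)=\prod_i\phi(Nz_i-k_i)$, and let $T_k$ be the Taylor polynomial of $g$ of degree $s-1$ at $k/N$. Only the $O(N^d)$ indices with $|k|\le N/2$ have $T_k\ne0$. On $\R^d$,
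\[
\Big|g(z)-\sum_k\phi_k(z)T_k(z)\Big|\lesssim\sum_k|\phi_k(z)|\,|z-k/N|^s\lesssim N^{-s}.
\]
Put $\lambda=N^{1/(d+s)}$ and $v_i=\lambda S(z_i/\lambda)$, so that $|v|\lesssim\lambda$. For $|z|_\infty\le1$, replacing $T_k(z)$ by $T_k(v)$ changes the sum by $O(\lambda^{-J})$. For $|z|_\infty\ge1$ we have $g(z)=0$ and $\sum_k|\phi_k(z)T_k(v)|\lesssim N^{d+1-J}$. Hence $\sum_k\phi_k(z)T_k(v)$ approximates $g$ on $\R^d$ within $O(N^{-s})$.

One hidden layer, with width and weights $O(N)$, provides all the numbers $\phi(Nz_i-k_i)$ and $v_i$. Each summand is a polynomial in $2d$ of them, of degree at most $d+s$ and with bounded coefficients. By polarization it is a constant plus a combination of $O(1)$ powers $u^j$, $1\le j\le d+s$, of linear forms $u=O(\lambda)$, again with bounded coefficients.

As $\varrho$ is not piecewise polynomial, every $\Pi_j$ exists. The second hidden layer replaces $u^j$ by $(C\lambda^2)^j\,\Pi_j(u/(C\lambda^2))$, at an error $O(\lambda^{j-J})$. This layer has width $O(N^d)$, all weights are $O(N^{d+2})$, and the additional error is $O(N^{d+1}\lambda^{-J})=O(N^{-s})$.
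\end{proof}

\end{document}
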